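\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{col}[theorem]{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}

\def\ba{{\mathbf a}}\def\bb{{\mathbf b}}\def\bc{{\mathbf c}}\def\bg{{\mathbf g}}
\def\bu{{\mathbf u}}\def\bv{{\mathbf v}}\def\bx{{\mathbf x}}\def\bz{{\mathbf z}}
\def\bs{{\mathbf s}}\def\bA{{\mathbf A}}\def\bI{{\mathbf I}}\def\bM{{\mathbf M}}
\def\bQ{{\mathbf Q}}\def\bX{{\mathbf X}}\def\bzero{{\mathbf 0}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\scrA}{\mathcal{A}}\newcommand{\scrB}{\mathcal{B}}
\newcommand{\scrC}{\mathcal{C}}\newcommand{\scrE}{\mathcal{E}}
\newcommand{\scrI}{\mathcal{I}}\newcommand{\scrK}{\mathcal{K}}
\newcommand{\scrS}{\mathcal{S}}\newcommand{\scrU}{\mathcal{U}}
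\newcommand{\E}{\mathbb{E}}\newcommand{\Prob}{\mathbb{P}}\newcommand{\R}{\mathbb{R}}
\newcommand{\EN}{\hat{\mathbb{E}}_N}\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Sharp Estimation Bounds for Wasserstein Distributionally Robust Regression without Sub-Gaussian Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation error of the Wasserstein {\em Distributionally Robust Optimization (DRO)} estimator of Chen and Paschalidis, which minimizes the absolute loss plus an arbitrary norm. Their bound assumes bounded, sub-Gaussian data and does not tend to zero with the sample size $N$. Later bounds have order $w/\sqrt N$, where $w$ is a Gaussian width, but for general norms they still assume sub-Gaussian predictors. We obtain this order, for every norm and with no logarithmic loss, under a much weaker condition. It covers all log-concave predictors once $N\ge C\log^3m$, where $m$ is the dimension of the data. It also covers heavy-tailed predictors with independent components or a multivariate $t$ distribution. For these classes we then prove that the estimator agrees to first order with a Gaussian denoiser, which yields the sharp constant. The proofs represent each predictor as the endpoint of a continuous martingale and average the quadratic variations over the sample. Two examples show that some power of $\log m$ is needed, and that log-concavity cannot be relaxed to sub-exponential marginals.
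\end{abstract}

\section{Introduction}\label{s1}

Suppose that $N$ independent samples $(\bx_i,y_i)\in\R^{m-1}\times\R$ follow the model
\[
y=\bx'\bbeta^*+\xi,
\]
and that $\bbeta^*$ is to be estimated, possibly with $m$ far larger than $N$. \citet{CP} minimize the worst expected absolute residual over a Wasserstein ball of radius $\epsilon$ around the empirical distribution. When transportation is priced by a norm $\|\cdot\|$ on $\R^m$, this is the penalized {\em Least Absolute Deviation (LAD)} problem
\begin{equation}\label{dro}
\min_{\bbeta\in\scrB}\ \frac1N\sum_{i=1}^N|y_i-\bx_i'\bbeta|+\epsilon\|(-\bbeta,1)\|_* .
\end{equation}

Their main guarantee (Theorem 3.11 of the arXiv version) involves the set $\scrA(\bbeta^*)$ of unit vectors in the cone generated by $\{\bv:\|(-\bbeta^*,1)+\bv\|_*\le\|(-\bbeta^*,1)\|_*\}$. It is stated for a constrained form of (\ref{dro}). If $(\bx,y)$ has norm at most $R$ and sub-Gaussian norm at most $\mu$, and $N$ is at least of order $w(\scrA(\bbeta^*))^2$, then with high probability
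\begin{equation}\label{old}
\|\hat\bbeta-\bbeta^*\|_2\le\frac{\bar CR\bar B_2\mu}{N\lambda_{\min}}\,w(\scrB_u)\Psi(\bbeta^*).
\end{equation}
Here $\lambda_{\min}$ is the least covariance eigenvalue, $\bar B_2$ bounds $\|(-\bbeta,1)\|_2$ on $\scrB$, and $\Psi(\bbeta^*)=\sup_{\bv\in\scrA(\bbeta^*)}\|\bv\|_*$. The set $\scrB_u$ is the $\ell_\infty$ unit ball that is paired with the $N$ residuals. It therefore lies in $\R^N$ and has width $N\sqrt{2/\pi}$, so the right side of (\ref{old}) does not decrease with $N$.

Convergent bounds are available elsewhere. \citet{BC} and \citet{Wang} treat the $\ell_1$ penalty. \citet{ACL} and \citet{CLL} treat Lipschitz losses with any norm, and are the closest predecessors of our first result. Their rates involve Gaussian widths when the predictors are sub-Gaussian. Otherwise they involve a Rademacher complexity, which has to be estimated for each norm and each distribution. For sub-exponential predictors and the squared loss, \citet{SBR} and \citet{GK} replace the Gaussian width by larger quantities. \citet{Men} keeps it under weak moment conditions, for sets with an unconditionality property. For log-concave vectors, \citet{EL} compare every norm with its Gaussian counterpart, at the price of a factor that grows with $m$. Recent work on Wasserstein regression concerns the out-of-sample loss \citep{ZMW} or the squared loss \citep{SVR,NK}.

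Exact constants are known in other settings. \citet{TAH} find them for regularized M-estimators, and \citet{ASD} for Wasserstein DRO, with Gaussian predictors and $m$ proportional to $N$. Universality theorems in that regime assume independent entries or asymptotically normal projections \citep{OT,MS,HS}. \citet{BK} approximate a regularized estimator by the proximal map of the score, for smooth losses and sub-Gaussian predictors. Their work is the closest predecessor of our second result.

We make three contributions.
\begin{enumerate}
\item We replace (\ref{old}) by a bound of order $\sigma w(\scrA(\bbeta^*))/\sqrt N$, where $\sigma$ is the scale of the noise (Theorem~\ref{main} and Corollary~\ref{width}). The quantities $R$, $\bar B_2$ and $\Psi(\bbeta^*)$ disappear. For sub-Gaussian predictors this rate is essentially known from the works above. What is new, to our knowledge, is that it holds for every norm with log-concave predictors and with two heavy-tailed classes. The estimator is unchanged.

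\item For these three classes we couple the estimator with a Gaussian denoiser, up to a remainder of smaller order than the error bound (Theorem~\ref{equiv}). The norm is arbitrary, the coordinates may be dependent, and in the log-concave case $\log m$ may be almost as large as $N^{1/3}$. The resulting constant is attained for every norm (Corollary~\ref{sharp}).

\item We show that the log-concave result cannot be free of $m$, and that it does not follow from sub-exponential tails of the marginals (Theorem~\ref{limits}).
\end{enumerate}

Section~\ref{s2} introduces the complexity measure and the condition on the predictors. Section~\ref{s3} states the guarantees, Section~\ref{s4} gives examples, and Section~\ref{s5} concludes. Proofs are in Appendix~\ref{A}.

\textbf{Notational conventions:} We put $d=m-1\ge2$. A prime denotes transposition, $\|\cdot\|_*$ the dual norm, $\|\cdot\|_\op$ the spectral norm, and $\dist$ the Euclidean distance. The sample average is $\EN$, and $\bg$ is a standard Gaussian vector. For a set $\scrK$ we write $w(\scrK)=\E\sup_{\bv\in\scrK}\bg'\bv$ and $\rad(\scrK)=\sup_{\bv\in\scrK}\|\bv\|_2$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

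\section{Problem Statement and Justification of the Assumptions}\label{s2}

The predictor has mean zero and covariance $\bSigma\succ0$. From now on $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues of $\bSigma$. We write $\bu=\bSigma^{-1/2}\bx$ and $\|\bb\|_{\bSigma}=\|\bSigma^{1/2}\bb\|_2$. The set $\scrB$ is closed and convex and contains $\bbeta^*$. We take $\epsilon\ge0$, with $\scrB$ compact if $\epsilon=0$, and let $\hat\bbeta$ be any solution of (\ref{dro}).

It is convenient to use the variable $\bv=\bSigma^{1/2}(\bbeta-\bbeta^*)$. Let $f(\bbeta)=\|(-\bbeta,1)\|_*$, and let $\sigma>0$ be the noise scale specified in Section~\ref{s3}. Set $p(\bv)=\sigma\epsilon(f(\bbeta)-f(\bbeta^*))$ for $\bbeta\in\scrB$, and $p(\bv)=\infty$ otherwise. Then $\hat\bv=\bSigma^{1/2}(\hat\bbeta-\bbeta^*)$ minimizes the convex function
\[
F(\bv)=\sigma\EN\bigl[|\xi-\bu'\bv|-|\xi|\bigr]+p(\bv),\qquad F(\bzero)=0 .
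\]
We measure the complexity of the problem at level $t>0$ by $r(t)$, where
\[
J(\bv)=\tfrac12\|\bv\|_2^2+p(\bv),\qquad J^*(\ba)=\sup_{\bv}\{\ba'\bv-J(\bv)\}\ge0,\qquad r(t)^2=2\,\E J^*(t\bg).
\]
This quantity depends on the distribution of $\bx$ only through $\bSigma$. To relate it to familiar ones, let $\mathcal N$ be the normal cone of $\scrB$ at $\bbeta^*$, and for $\lambda\ge0$ put
\[
\scrC_\lambda=\bSigma^{-1/2}\bigl(\lambda\,\partial f(\bbeta^*)+\mathcal N\bigr),\qquad D(\lambda)^2=\E\dist^2(\bg,\scrC_\lambda).
\]
Let $\zeta>0$ be the least Euclidean length of a subgradient of $\|\cdot\|_*$ at $(-\bbeta^*,1)$.

\begin{lem}\label{geom}
Let $t>0$.
\begin{enumerate}
\item[(a)] For all $\bv$, all $\theta\in(0,1]$ and every nonempty bounded set $\scrK$,
\[
p(\bv)\ge-\frac\theta2\|\bv\|_2^2-\frac{r(t)^2}{2\theta},\qquad t\,w(\scrK)\le\frac{r(t)^2}{2}+\sup_{\scrK}J .
\]
\item[(b)] We have $2J^*(t\bg)\le t^2\dist^2(\bg,\scrC_{\sigma\epsilon/t})$, and hence $r(t)\le tD(\sigma\epsilon/t)$.
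\item[(c)] If $\sigma\epsilon\zeta\ge4t\sqrt{\lambda_{\max}}\,(w(\scrA(\bbeta^*))+1)$, then $r(t)\le3\sigma\epsilon\zeta/\sqrt{\lambda_{\min}}$.
\end{enumerate}
\end{lem}

Estimates of this kind are standard in Gaussian denoising. See \citet{OH} for $D(\lambda)$, and \citet{GLCS} for the use of the shortest subgradient.

We turn to the predictors. Sub-Gaussianity asks for a deterministic variance bound in the moment generating function. We let that bound be a random matrix, as in the theory of self-normalized sums \citep{PKL}.

\begin{defi}
A random positive semidefinite matrix $\bQ$, defined jointly with $\bu$, is a {\em proxy} for $\bu$ if
\begin{equation}\label{proxy}
\E\exp\bigl(\ba'\bu-\tfrac12\ba'\bQ\ba\bigr)\le1,\qquad\forall\,\ba\in\R^d .
\end{equation}
It is a {\em bracket} for $\bu$ if $\bu=\bM_\infty$ and $\bQ=[\bM]_\infty$, where $\bM$ is a continuous $L^2$-bounded martingale started at zero and $[\bM]$ is its quadratic variation.
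\end{defi}

Every bracket is a proxy, by Fatou's lemma for the exponential supermartingale, and satisfies $\E\bQ=\bI$. We enlarge the probability space so that the triples $(\bu_i,\bQ_i,\xi_i)$ are i.i.d. When $\xi$ is independent of $\bx$, we take the martingales independent of the noise. Put
\[
\bar\bQ=\frac1N\sum_{i=1}^N\bQ_i,\qquad\pi_N(\mu)=\Prob(\|\bar\bQ\|_\op>\mu^2),\qquad\eta_N=\E\|\bar\bQ-\bI\|_\op .
\]
These matrices appear only in the analysis. Our guarantees depend on the average $\bar\bQ$, which can be close to $\bI$ even when every $\bQ_i$ has a large norm. They also use the moment condition
\begin{equation}\label{mom}
\sup_{\|\bv\|_2=1}\E|\bu'\bv|^q\le\kappa,\qquad\text{for some }q>2 .
\end{equation}

\begin{theorem}\label{designs}
\begin{enumerate}
\item[(a)] If $\bu$ has sub-Gaussian norm at most $\bar\mu$, then $C\bar\mu^2\bI$ is a proxy, and (\ref{mom}) holds with $q=4$ and $\kappa=16\bar\mu^4$.
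\item[(b)] If $\bx$ is log-concave, then (\ref{mom}) holds with $q=4$ and $\kappa=C$. There is a bracket such that, for $N\ge C\log^3m$,
\[
\pi_N(\sqrt2)\le e^{-cN^{1/3}},\qquad\eta_N\le C\sqrt{\frac{\log^3m+\log m\log N}{N}} .
\]
\item[(c)] Let $\bx=\bA\bz$, where $\bA$ is invertible and the $z_j$ are independent, with mean zero, variance one and $\E|z_j|^q\le\kappa_0$. If $d\le N^a$ with $0<a<q/2-1$, then (\ref{mom}) holds and there is a bracket with $\pi_N(\sqrt2)\le\eta_N\le CN^{-c}$.
\item[(d)] Let $\bu=\sqrt W\bg$, where $W\ge0$ is independent of $\bg$, $\E W=1$, and $\E W^{q/2}\le\kappa_0$ with $q>2$. Then the conclusion of (c) holds for every $d$.
\end{enumerate}
In (c) and (d), the constants $\kappa,C,c$ depend only on $q,\kappa_0$ and, in (c), on $a$.
\end{theorem}

Case (d) includes the multivariate $t$ distributions with more than two degrees of freedom. Case (b) uses the stochastic localization of \citet{Eldan} and a covariance estimate from \citet{KL}.

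\section{Performance Guarantees}\label{s3}

Section~\ref{finite} gives a finite-sample bound for any proxy. Section~\ref{exact} identifies the estimator to first order when the proxy is a bracket.

\subsection{A Finite-Sample Bound on the Estimation Error}\label{finite}

\begin{ass}\label{noise}
We have $\E[\sign(\xi)\bx]=\bzero$. For $0\le s\le\sigma$, both $\Prob(0<\xi\le s\mid\bx)$ and $\Prob(-s\le\xi<0\mid\bx)$ are at least $s/(4\sigma)$ almost surely.
\end{ass}

\begin{ass}\label{pred}
The vector $\bu$ has a proxy with $\E\bQ\preceq\mu^2\bI$, and $\E[(\bu'\bv)^2\one\{|\bu'\bv|>\tau\}]\le1/2$ for every unit vector $\bv$.
\end{ass}

The bound (\ref{old}) has no counterpart of Assumption~\ref{noise}, but some condition that identifies $\bbeta^*$ is needed for convergence. Ours requires no moments and admits Gaussian, Laplace and Cauchy noise. Under (\ref{mom}) one may take $\tau=(2\kappa)^{1/(q-2)}$. Thus Assumption~\ref{pred} holds with $\mu=C\bar\mu$ in case (a) of Theorem~\ref{designs}, and with $\mu=\sqrt2$ in the other cases.

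The first step shows that Lipschitz empirical processes have sub-Gaussian increments on the event that the averaged proxy is bounded.

\begin{lem}\label{comp}
Let $\bQ$ be an integrable proxy. Let $\phi(\xi,\cdot)$ be $\ell(\xi)$-Lipschitz with $\phi(\xi,0)=0$, where $\ell(\xi)$ is bounded and independent of $(\bu,\bQ)$. For $\omega>0$, let $\scrE$ be the event $\EN[\ell^2\bQ]+\E[\ell^2\bQ]\preceq\omega^2\bI$. For every bounded set $\scrK\ni\bzero$ and $\delta\in(0,1)$, with probability at least $\Prob(\scrE)-\delta$,
\[
\sup_{\bv\in\scrK}\bigl|(\EN-\E)\phi(\xi,\bu'\bv)\bigr|\le\frac{C\omega}{\sqrt N}\Bigl(w(\scrK)+\rad(\scrK)\sqrt{\log(2/\delta)}\Bigr).
\]
\end{lem}

Localizing by convexity then gives our first main result. It also allows an adversary to transport the sample, and $\rho=0$ is the case of clean data.

\begin{theorem}\label{main}
There is an absolute constant $C_1$ with the following property. Let Assumptions~\ref{noise} and~\ref{pred} hold, let $\delta\in(0,1)$ and $\rho\ge0$, and put
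\[
t=\frac{C_1\mu\sigma}{\sqrt N},\qquad\bar r=r(t)+t\sqrt{\log(2/\delta)}+2\sqrt{\sigma\rho f(\bbeta^*)} .
\]
If $9\bar r\le\sigma/\tau$, then with probability at least $1-\delta-\pi_N(\mu)$,
\[
\|\hat\bbeta-\bbeta^*\|_{\bSigma}\le9\bar r .
\]
On the same event, the bound holds for every solution of (\ref{dro}) with radius $\epsilon+\rho$, computed from any data whose empirical distribution is within order-$1$ Wasserstein distance $\rho$ of the original one.
\end{theorem}

Lemma~\ref{geom}(c) expresses this through the set that appears in the sample size condition for (\ref{old}).

\begin{col}\label{width}
Under Assumptions~\ref{noise} and~\ref{pred}, write $w=w(\scrA(\bbeta^*))$ and put
\[
\epsilon_0=\frac{4C_1\mu\sqrt{\lambda_{\max}}\,(w+1)}{\zeta\sqrt N},\qquad\bar w=\sqrt{\frac{\lambda_{\max}}{\lambda_{\min}}}\,(w+1)+\sqrt{\log(2/\delta)} .
\]
If $\epsilon_0\le\epsilon\le2\epsilon_0$ and $N\ge C\mu^2\tau^2\bar w^2$, then with probability at least $1-\delta-\pi_N(\mu)$,
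\begin{equation}\label{new}
\|\hat\bbeta-\bbeta^*\|_2\le\frac{C\mu\sigma\bar w}{\sqrt{N\lambda_{\min}}} .
\end{equation}
For log-concave $\bx$, (\ref{new}) holds with $\mu=\sqrt2$ and probability at least $1-\delta-e^{-cN^{1/3}}$ whenever $N\ge C(\bar w^2+\log^3m)$.
\end{col}

The passage from Gaussian to log-concave predictors thus costs an additive term in the sample size and leaves the order of the error unchanged. The radius $\epsilon_0$ does not depend on $\sigma$, and it depends on $\bbeta^*$ only through $(w+1)/\zeta$.

\subsection{Gaussian Equivalence and the Sharp Constant}\label{exact}

We now let $N\to\infty$. The dimension, the norm, the distribution of $\bx$, and $\scrB,\bbeta^*,\sigma,\epsilon$ may all vary with $N$. The next two assumptions replace those of Section~\ref{finite}.

\begin{ass}\label{noise2}
The noise is independent of $\bx$, and the law of $\xi/\sigma$ is fixed. Its distribution function has value $1/2$ and derivative $1/2$ at zero.
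\end{ass}

\begin{ass}\label{pred2}
Condition (\ref{mom}) holds with fixed $q$ and $\kappa$, and $\bu$ has a bracket with $\eta_N\log N\to0$.
\end{ass}

Assumption~\ref{noise2} says that the noise has median zero and density $1/(2\sigma)$ there. Assumption~\ref{pred2} holds in cases (c) and (d) of Theorem~\ref{designs}, and in case (b) if $\log^3m=o(N/\log^2N)$.

We begin with a central limit theorem in which one coupling serves all norms. Completing a martingale to a Gaussian vector is a device used by \citet{EL}, who credit Maurey. Martingale embeddings were applied to sums by \citet{EMZ}, for Euclidean transport and entropy, and by \citet{FK}, for rectangles.

\begin{lem}\label{couple}
Let $\bQ$ be a bracket and $\bs=N^{-1/2}\sum_i\varsigma_i\bu_i$, where the signs $\varsigma_i\in\{-1,1\}$ are independent of the martingales. For each $b\in(0,1]$, an enlarged space carries a standard Gaussian vector $\bg$ and an event $\scrE$ with $\Prob(\scrE)\ge1-\eta_N/b$ such that, for every seminorm $|\cdot|$ on $\R^d$,
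\[
\E\bigl[|\bs-\bg|\one_{\scrE}\bigr]\le2\sqrt b\;\E|\bg| .
\]
\end{lem}

In case (c) this reaches, for all norms, the exponent $q/2-1$ that is known to be the threshold for Gaussian approximation of the largest coordinate under $q$ moments \citep{KP}.

The absolute loss takes its curvature from the few samples with small residuals. We therefore need to know that no small subsample carries much of the bracket.

\begin{lem}\label{subsets}
Let $\bQ$ be a bracket, let (\ref{mom}) hold, and put $\Gamma(\alpha)=\max_{|\scrI|\le\alpha N}\|N^{-1}\sum_{i\in\scrI}\bQ_i\|_\op$. Then $\E\Gamma(\alpha)\le C_{q,\kappa}\,\alpha^{1-2/q}+4\eta_N$ for $\alpha\in(0,1]$.
\end{lem}

Fix $\gamma\in(0,1]$ and set
\[
t=\sigma/\sqrt N,\qquad r_N=r\bigl((1+\gamma)t\bigr)+t .
\]
Let $\bg$ be given by Lemma~\ref{couple} with $\varsigma_i=\sign(\xi_i)$ and $b=\sqrt{\eta_N}+1/N$, which is at most one for large $N$. Put $F_G(\bv)=J(\bv)-t\bg'\bv$.

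\begin{lem}\label{uniform}
Let Assumptions~\ref{noise2} and~\ref{pred2} hold and let $r_N/\sigma\to0$. For each fixed $L\ge1$,
\[
\sup\bigl\{|F(\bv)-F_G(\bv)|:\ J(\bv)\le L^2r_N^2\bigr\}=o_P(r_N^2).
\]
\end{lem}

A convexity argument in the manner of \citet{Pollard} transfers this from the objectives to their minimizers, and gives our second main result.

\begin{theorem}\label{equiv}
Let Assumptions~\ref{noise2} and~\ref{pred2} hold and let $r_N/\sigma\to0$. Define the Gaussian denoiser
\[
\tilde\bbeta=\arg\min_{\bbeta\in\scrB}\ \frac12\Bigl\|\bSigma^{1/2}(\bbeta-\bbeta^*)-\frac{\sigma\bg}{\sqrt N}\Bigr\|_2^2+\sigma\epsilon\|(-\bbeta,1)\|_* .
\]
Then $\|\hat\bbeta-\tilde\bbeta\|_{\bSigma}=o_P(r_N)$.
\end{theorem}

The only requirement on the norm is that the Gaussian error bound $r_N$ be small compared with the noise. Known properties of the denoiser \citep{OH} now carry over to $\hat\bbeta$.

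\begin{col}\label{sharp}
Let Assumptions~\ref{noise2} and~\ref{pred2} hold. Let $\lambda=\lambda_N\ge0$ satisfy $D(\lambda)^2=o(N)$, and take $\epsilon=(1+\gamma)\lambda/\sqrt N$. Then $D((1+\gamma)\lambda)\le(1+\gamma)D(\lambda)$ and
\begin{equation}\label{const}
\frac{\sqrt N}{\sigma}\|\hat\bbeta-\bbeta^*\|_{\bSigma}\le D\bigl((1+\gamma)\lambda\bigr)+o_P\bigl(D(\lambda)\bigr)+O_P(1).
\end{equation}
For every such sequence of problems, (\ref{const}) is an equality if $\sigma=\sigma_N$ tends to zero fast enough.
\end{col}

\section{Examples and Limits of the Guarantees}\label{s4}

Take the $\ell_\infty$ transportation cost, so that $f(\bbeta)=1+\|\bbeta\|_1$, with $\bSigma=\bI$ and $\scrB=\R^d$. Suppose that $\bbeta^*$ has $k\ge1$ nonzero entries, $d/k\to\infty$ and $k\log(d/k)=o(N)$. For $\lambda=\sqrt{2\log(d/k)}$,
\[
D(\lambda)^2=k(1+\lambda^2)+(d-k)\E(|g_1|-\lambda)_+^2\le k(1+\lambda^2)+de^{-\lambda^2/2}=k(2+\lambda^2).
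\]
Under the assumptions of Corollary~\ref{sharp}, and with its radius,
\[
\|\hat\bbeta-\bbeta^*\|_2\le\bigl(1+\gamma+o_P(1)\bigr)\,\sigma\sqrt{\frac{2k\log(d/k)}{N}} .
\]
Here $\tilde\bbeta$ is the soft thresholding of $\bbeta^*+t\bg$ at level $\sigma\epsilon$. If the nonzero entries are at least $\sigma\epsilon$ in absolute value, its error is at least $\sigma\epsilon\sqrt k-O_P(t\sqrt k)$, so Theorem~\ref{equiv} gives equality. The constant is the same whether $\bx$ is Gaussian, uniform on an isotropic convex body, or a standardized multivariate $t$ vector.

Corollary~\ref{width} raises two questions: whether the term in $\log m$ is needed, and whether sub-exponential marginals would suffice. We answer both by making one column of the design cheap to express through the others, as \citet{LM} did for basis pursuit.

\begin{theorem}\label{limits}
Let $N\ge2$. In each case below there are a dimension $m$, a centered predictor with $\bSigma=\bI$, and a norm with the following property. For $\scrB=\R^d$, $\bbeta^*=(b,0,\dots,0)$ with any $b\ne0$, and any noise, we have $w(\scrA(\bbeta^*))\le5$. Yet with probability at least $1/2$, every solution of (\ref{dro}), for every $\epsilon>0$, satisfies $\|\hat\bbeta-\bbeta^*\|_2\ge|b|$.
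\begin{enumerate}
\item[(a)] The predictor is log-concave, and $\log m\le65N^2$.
\item[(b)] The predictor satisfies $(\E|\bx'\bv|^q)^{1/q}\le2q\|\bv\|_2$ for all $q\ge1$ and all $\bv$, and $m\le CN^4\log^2N$.
\end{enumerate}
\end{theorem}

Thus, at constant width, log-concave predictors can require order $\sqrt{\log m}$ samples, and order $\log^3m$ always suffices. Predictors that only have sub-exponential marginals can require a power of $m$.

\section{Conclusions}\label{s5}

The Gaussian width controls the Wasserstein DRO estimator, for every transportation norm, as soon as the averaged proxy is bounded. When the averaged bracket is close to the identity, the estimator behaves to first order as it would with Gaussian predictors. We have not determined the right power of $\log m$ for log-concave predictors, which lies between $1/2$ and $3$. Theorem~\ref{equiv} also leaves open the regime in which $N$ is proportional to the squared width.

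\appendix
\section{Omitted Definitions and Proofs}\label{A}

\subsection{Sub-Gaussian Processes and Martingales}

The sub-Gaussian norm of a random variable is $\|z\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}(\E|z|^q)^{1/q}$. That of a vector is the supremum over its unit projections. Besides symmetrization, contraction and the Gaussian Poincar\'e inequality, we use the following results.

\emph{Talagrand's comparison theorem} \citep[Theorems 8.5.5 and 8.6.1]{Ver}. Let $(Z_\bv)$ be a process with continuous paths on a bounded set $\scrK\ni\bzero$, with $Z_{\bzero}=0$ and $\|Z_{\bv_1}-Z_{\bv_2}\|_{\psi_2}\le\nu\|\bv_1-\bv_2\|_2$. With probability at least $1-\delta$,
\begin{equation}\label{tal}
\sup_{\bv\in\scrK}|Z_\bv|\le C\nu\Bigl(w(\scrK)+\rad(\scrK)\sqrt{\log(2/\delta)}\Bigr).
\end{equation}

\emph{The Burkholder--Davis--Gundy and Doob inequalities.} For a real continuous $L^2$-bounded martingale started at zero, and $q\ge2$,
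\begin{equation}\label{bdg}
\E\bigl([M]_\infty^{q/2}\bigr)\le C_q\,\E|M_\infty|^q .
\end{equation}

\emph{Matrix inequalities} \citep{Tropp}. For fixed symmetric $d\times d$ matrices and independent uniform signs, $\E\|\sum_i\varsigma_i\bA_i\|_\op\le\sqrt{2\log(2d)}\,\|\sum_i\bA_i^2\|_\op^{1/2}$. For independent matrices with $0\preceq\bA_i\preceq L\bI$ and $\sum_i\E\bA_i\preceq N\bI$, we have $\Prob(\|\sum_i\bA_i\|_\op\ge2N)\le d(e/4)^{N/L}$.

\emph{Stochastic localization} \citep[Sections 6 and 7]{KL}. Let $\bu$ be centered and log-concave with identity covariance, and let $\mathbf B$ be an independent Brownian motion. Let $\bM_s$ and $\bA_s$ be the conditional mean and covariance of $\bu$ given the path $(s_1\bu+\mathbf B_{s_1})_{s_1\le s}$. Then $\bM$ is a continuous martingale from $\bzero$ to $\bu$, with $[\bM]_\infty=\int_0^\infty\bA_s^2\,ds$ and $\bA_s\preceq\bI/s$. Moreover,
\begin{equation}\label{loc}
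\Prob\bigl(\exists\,s\le s_0:\ \|\bA_s\|_\op\ge2\bigr)\le e^{-1/(Cs_0)},\qquad0<s_0\le\frac1{C\log^2d}.
\end{equation}

\subsection{Proof of Lemma \ref{geom}}
\begin{proof}
(a) We have $t\bg'\bv\le J^*(t\bg)+J(\bv)$. Taking the supremum over $\scrK$ and then the expectation gives the second claim. Taking only the expectation gives $J\ge-r(t)^2/2$. The first claim follows because $p(\bv)\ge p(\theta\bv)/\theta$, by convexity and $p(\bzero)=0$.

(b) Every $\bc\in\scrC_{\sigma\epsilon/t}$ satisfies $p(\bv)\ge t\bc'\bv$ for all $\bv$. Hence $2J^*(t\bg)\le t^2\|\bg-\bc\|_2^2$.

(c) Let $h$ be the directional derivative of $\|\cdot\|_*$ at $(-\bbeta^*,1)$, which is the support function of the subdifferential. Let $\ba_0$ be the shortest subgradient. Then $h(\bz)\ge-\zeta\|\bz\|_2$ for all $\bz$. Also $h(-\ba_0)=-\zeta^2$, since $\ba'\ba_0\ge\zeta^2$ for every subgradient $\ba$. If $h(\bz)\le0$, then $h(\bz-s\ba_0)<0$ for all $s>0$, so $\bz$ lies in the closure of the cone over $\scrA(\bbeta^*)$.

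For $\bb\in\R^d$ write $\bar\bb=(-\bb,0)$, and let $\scrK=\{\bb:\|\bb\|_2\le1,\ h(\bar\bb)\le\zeta\}$. For $\bb\in\scrK$, the vector $\bar\bb-\ba_0/\zeta$ has length at most $2$, and $h$ is nonpositive there. Translation preserves width, so
\[
w(\scrK)\le2\,\E\Bigl(\sup_{\bz\in\scrA(\bbeta^*)}\bg'\bz\Bigr)_+\le2w(\scrA(\bbeta^*))+1 .
\]
The last step bounds the negative part of the supremum by that of one standard normal variable.

Let $Y=\sup_{\bb\in\scrK}\bg'\bSigma^{1/2}\bb\ge0$. The Sudakov--Fernique inequality gives $\E Y\le\sqrt{\lambda_{\max}}\,w(\scrK)$. By Markov's inequality, $tY\le\sigma\epsilon\zeta$ with probability at least $1/2$. On this event
\[
Z:=\sup_{\|\bb\|_2\le1}\bigl\{t\bg'\bSigma^{1/2}\bb-\sigma\epsilon h(\bar\bb)\bigr\}\le2\sigma\epsilon\zeta .
\]
Indeed, the bound is immediate for $\bb\in\scrK$. If instead $h(\bar\bb)=s\zeta$ with $s>1$, then $\bb/s\in\scrK$ and the expression is at most $s(tY-\sigma\epsilon\zeta)\le0$.

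The variable $Z\ge0$ is a $t\sqrt{\lambda_{\max}}$-Lipschitz function of $\bg$, so its standard deviation is at most $t\sqrt{\lambda_{\max}}$. A mean is within one standard deviation of a median, and thus
\[
(\E Z^2)^{1/2}\le2\sigma\epsilon\zeta+2t\sqrt{\lambda_{\max}}\le3\sigma\epsilon\zeta .
\]
Finally, $J(\bSigma^{1/2}\bb)\ge\frac12\lambda_{\min}\|\bb\|_2^2+\sigma\epsilon h(\bar\bb)$, which gives $2J^*(t\bg)\le Z^2/\lambda_{\min}$.
\end{proof}

\subsection{Proof of Theorem \ref{designs}}
\begin{proof}
Part (a) follows from the definition of the sub-Gaussian norm and the usual bound on the moment generating function.

For any bracket, Markov's inequality gives $\pi_N(\sqrt2)\le\eta_N$. Put $\Lambda=N^{-1}\log(2d)\,\E\max_i\|\bQ_i\|_\op$. Since $\sum_i\bQ_i^2\preceq N\max_i\|\bQ_i\|_\op\,\bar\bQ$, symmetrization, the first matrix inequality and Cauchy--Schwarz give $\eta_N\le C\sqrt{\Lambda(1+\eta_N)}$. As $\eta_N$ is finite,
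\begin{equation}\label{rud}
\eta_N\le C(\sqrt\Lambda+\Lambda).
\end{equation}

(b) The moment bound is Borell's lemma. Use the bracket from stochastic localization. Outside the event in (\ref{loc}),
\[
\|\bQ\|_\op\le4s_0+\int_{s_0}^\infty s^{-2}\,ds=4s_0+1/s_0 .
\]
Hence $\Prob(\|\bQ\|_\op>L)\le e^{-cL}$ for $L\ge C\log^2m$. A union bound and integration give $\E\max_i\|\bQ_i\|_\op\le C(\log^2m+\log N)$. For $N\ge C\log^3m$ we then have $\Lambda\le C$, and (\ref{rud}) gives the bound on $\eta_N$.

For such $N$ we may take $L=N^{2/3}$. The second matrix inequality, applied to $\bQ_i\one\{\|\bQ_i\|_\op\le L\}$, yields
\[
\pi_N(\sqrt2)\le Ne^{-cN^{2/3}}+d(e/4)^{N^{1/3}} ,
\]
which implies the stated bound.

(c) Here $\bu=\mathbf O\bz$ with $\mathbf O=\bSigma^{-1/2}\bA$ orthogonal, and (\ref{mom}) follows from Rosenthal's inequality. By Skorokhod's embedding, we may write $z_j=B^j_{T_j}$ for independent stopped Brownian motions with $\E T_j=1$. Then $\bQ=\mathbf O\,\mathrm{diag}(T_j)\,\mathbf O'$ is a bracket. By (\ref{bdg}), $\E\max_i\|\bQ_i\|_\op\le(C_q\kappa_0Nd)^{2/q}$. Since $2(1+a)/q<1$, the claim follows from (\ref{rud}).

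(d) The moment bound is immediate. The martingale $\sqrt W\,\mathbf B_{\min(s,1)}$ has bracket $W\bI$, so $\eta_N=\E|\EN W-1|$. Apply (\ref{rud}) in dimension one, with $\E\max_iW_i\le(\kappa_0N)^{2/q}$.
\end{proof}

\subsection{Proof of Lemma \ref{comp}}
\begin{proof}
Fix $\bv_1,\bv_2\in\scrK$. Put $\ba=\bv_1-\bv_2$, $Y=\phi(\xi,\bu'\bv_1)-\phi(\xi,\bu'\bv_2)$ and $V=\ell^2\ba'\bQ\ba$. Since $|Y|\le\ell|\ba'\bu|$, conditioning on $\ell$ and using (\ref{proxy}) at $\pm s\ell\ba$ gives
\[
\E\bigl[\cosh(sY)e^{-s^2V/2}\bigr]\le1,\qquad\forall\,s\in\R .
\]
Let $(\tilde Y,\tilde V)$ be an independent copy of $(Y,V)$. By Jensen's inequality, symmetry and the convexity of $\cosh$,
\begin{align*}
\E e^{s(Y-\E Y)-2s^2(V+\E V)}&\le\E\bigl[\cosh(s(Y-\tilde Y))\,e^{-2s^2(V+\tilde V)}\bigr]\\
&\le\tfrac12\E\bigl[(\cosh(2sY)+\cosh(2s\tilde Y))\,e^{-2s^2(V+\tilde V)}\bigr]\le1 .
\end{align*}
On $\scrE$ we have $\sum_i(V_i+\E V)\le N\omega^2\|\ba\|_2^2$. Multiplying over the independent samples therefore gives
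\[
\E\bigl[\one_\scrE\,e^{s\sum_i(Y_i-\E Y)}\bigr]\le e^{2s^2N\omega^2\|\ba\|_2^2}.
\]
By Chernoff's bound, $Z_\bv=\one_\scrE\,(\EN-\E)\phi(\xi,\bu'\bv)$ satisfies the hypothesis of (\ref{tal}) with $\nu=C\omega/\sqrt N$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
Put $H(\xi,a)=2(\sign(\xi)a-|\xi|)_+$. Then
\begin{equation}\label{knight}
|\xi-a|-|\xi|\ge-\sign(\xi)a+H(\xi,a),\qquad H(\xi,a)=2\int_0^{|a|}\one\{0<\sign(a)\xi\le s\}\,ds,
\end{equation}
and the inequality is an equality for $\xi\ne0$. By Assumptions~\ref{noise} and~\ref{pred}, for $\|\bv\|_2\le\sigma/\tau$,
\begin{equation}\label{curv}
\sigma\E\bigl[|\xi-\bu'\bv|-|\xi|\bigr]\ge\tfrac14\E\bigl[(\bu'\bv)^2\one\{|\bu'\bv|\le\sigma\}\bigr]\ge\tfrac18\|\bv\|_2^2 .
\end{equation}

Let $J_0(\bv)=\frac18\|\bv\|_2^2+p(\bv)$ and $\scrK=\{J_0\le\bar r^2\}$. Lemma~\ref{geom}(a) with $\theta=1/8$ gives $J_0(\bv)\ge\|\bv\|_2^2/16-4\bar r^2$. On $\scrK$ we therefore have $\|\bv\|_2^2\le80\bar r^2$ and $J(\bv)\le31\bar r^2$. It follows that
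\[
\rad(\scrK)\le9\bar r\le\sigma/\tau,\qquad t\,w(\scrK)\le32\bar r^2 .
\]
Apply Lemma~\ref{comp} to $\phi(\xi,a)=|\xi-a|-|\xi|$, with $\ell=1$ and $\omega^2=2\mu^2$, and use (\ref{curv}). With probability at least $1-\delta-\pi_N(\mu)$, for all $\bv\in\scrK$,
\[
F(\bv)\ge J_0(\bv)-\frac{C}{C_1}\Bigl(32\bar r^2+9\bar r\,t\sqrt{\log(2/\delta)}\Bigr)\ge J_0(\bv)-\frac{\bar r^2}2,
\]
provided that $C_1$ is large enough.

On this event, every $\bv$ with $F(\bv)<\bar r^2/2$ lies in $\scrK$. Otherwise $J_0$, which is continuous on the segment $[\bzero,\bv]$, would equal $\bar r^2$ at some point of it. There $F\ge\bar r^2/2$, contrary to convexity. Since $F(\hat\bv)\le0$, the first claim follows.

The loss $|y-\bx'\bbeta|$ is $f(\bbeta)$-Lipschitz in $(\bx,y)$, so transporting the data changes its average by at most $\rho f(\bbeta)$. Comparing a solution for radius $\epsilon+\rho$ with $\bbeta^*$ then gives $F(\hat\bv)\le2\sigma\rho f(\bbeta^*)<\bar r^2/2$. This proves the second claim.
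\end{proof}

\subsection{Proof of Corollary \ref{width}}
\begin{proof}
Take $\rho=0$ and $t=C_1\mu\sigma/\sqrt N$. The hypothesis of Lemma~\ref{geom}(c) is $\epsilon\ge\epsilon_0$. With $\epsilon\le2\epsilon_0$, it gives $\bar r\le24t\bar w$. The sample size condition ensures $9\bar r\le\sigma/\tau$. Now use Theorem~\ref{main} and $\|\bb\|_2\le\|\bb\|_{\bSigma}/\sqrt{\lambda_{\min}}$. The last sentence follows from Theorem~\ref{designs}(b).
\end{proof}

\subsection{Proof of Lemma \ref{couple}}
\begin{proof}
Let $\bM^1,\dots,\bM^N$ be the independent martingales ending at $\bu_1,\dots,\bu_N$, and include the signs in the initial $\sigma$-field. Then $\bar\bM=N^{-1/2}\sum_i\varsigma_i\bM^i$ is a continuous martingale with endpoint $\bs$ and $[\bar\bM]_\infty=\bar\bQ$. Let $T\le\infty$ be the first time at which $\|[\bar\bM]_s\|_\op$ reaches $1+b$. With an independent standard Gaussian vector $\bg_0$, define
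\[
\sqrt{1+b}\;\bg=\bar\bM_T+\bigl((1+b)\bI-[\bar\bM]_T\bigr)^{1/2}\bg_0 .
\]
Integrating over $\bg_0$ shows that the characteristic function of the right side at $\ba$ is
\[
e^{-(1+b)\|\ba\|_2^2/2}\;\E\exp\bigl(\mathrm i\,\ba'\bar\bM_T+\tfrac12\ba'[\bar\bM]_T\,\ba\bigr).
\]
The expectation equals one, because the stopped exponential local martingale is bounded. Thus $\bg$ is standard Gaussian.

Let $\scrE=\{\|\bar\bQ-\bI\|_\op<b\}$, which has probability at least $1-\eta_N/b$. On $\scrE$ we have $T=\infty$ and
\[
\bs-\bg=(\sqrt{1+b}-1)\bg-\bigl((1+b)\bI-\bar\bQ\bigr)^{1/2}\bg_0 .
\]
Given $\bar\bQ$, the last term is centered Gaussian with covariance at most $2b\bI$. By Jensen's inequality its expected seminorm is at most $\sqrt{2b}\,\E|\bg|$. Finally, $b/2+\sqrt{2b}\le2\sqrt b$.
\end{proof}

\subsection{Proof of Lemma \ref{subsets}}
\begin{proof}
All suprema are over unit vectors. For $L>0$,
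\[
\Gamma(\alpha)\le\alpha L+\sup_\bv\EN(\bv'\bQ\bv-L)_+ .
\]
By (\ref{bdg}) and (\ref{mom}), $\E(\bv'\bQ\bv-L)_+\le C_q\kappa L^{1-q/2}$. With independent uniform signs, symmetrization and contraction give
\[
\E\sup_\bv(\EN-\E)(\bv'\bQ\bv-L)_+\le\frac2N\E\sup_\bv\sum_i\varsigma_i\bv'\bQ_i\bv=\frac2N\E\sup_\bv\sum_i\varsigma_i\bv'(\bQ_i-\bI)\bv\le4\eta_N .
\]
The equality uses $\E\sum_i\varsigma_i=0$, and the last step is desymmetrization. Take $L=\alpha^{-2/q}$.
\end{proof}

\subsection{Proof of Lemma \ref{uniform}}
\begin{proof}
Replacing $\xi$ by $\xi/\sigma$ and $p$ by $p(\sigma\,\cdot)/\sigma^2$, we may assume $\sigma=1$. Then $N^{-1/2}=t\le r_N\to0$. Let $\scrK=\{J\le L^2r_N^2\}$. Lemma~\ref{geom}(a), at level $(1+\gamma)t$ and with $\theta=1/2$, gives
\begin{equation}\label{size}
\rad(\scrK)\le3Lr_N,\qquad t\,w(\scrK)\le2L^2r_N^2 .
\end{equation}
Since $\xi\ne0$ almost surely, (\ref{knight}) gives, on $\scrK$,
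\[
F(\bv)-F_G(\bv)=-t(\bs-\bg)'\bv+\EN H(\xi,\bu'\bv)-\tfrac12\|\bv\|_2^2 .
\]

\emph{Step 1: the linear term.} Apply Lemma~\ref{couple} to the seminorm $|\ba|=\sup_{\bv\in\scrK}|\ba'\bv|$, for which $\E|\bg|\le2w(\scrK)$. Both $b$ and $\eta_N/b$ tend to zero. By (\ref{size}), $t|\bs-\bg|=o_P(r_N^2)$.

\emph{Step 2: large values of $\bu_i'\bv$.} Let $k=\lceil Nr_N^2\rceil$ and $\alpha=k/N$, so that $1/N\le r_N^2\le\alpha\le2r_N^2$. Assumption~\ref{pred2} gives $(\alpha^{1-2/q}+\eta_N)\log(2e/\alpha)\to0$. By Lemma~\ref{subsets}, there are numbers $\omega>0$ with $\omega^2\log(2e/\alpha)\to0$ such that $\scrE=\{\Gamma(\alpha)\le\omega^2\}$ has probability tending to one.

Fix a set $\scrI$ of size $k$ and deterministic signs $(\varsigma_i)_{i\in\scrI}$. By (\ref{proxy}) and independence,
\[
\E\Bigl[\one_\scrE\exp\Bigl(\sum_{i\in\scrI}\varsigma_i\bu_i'\ba\Bigr)\Bigr]\le e^{N\omega^2\|\ba\|_2^2/2},\qquad\forall\,\ba .
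\]
So (\ref{tal}) applies to $\one_\scrE N^{-1}\sum_{i\in\scrI}\varsigma_i\bu_i'\bv$ with $\nu=C\omega t$. There are at most $(2e/\alpha)^k$ choices of the set and the signs. Take $\delta=(2e/\alpha)^{-2k}$ and a union bound. With probability tending to one,
\[
\sup_{\bv\in\scrK}\max_{|\scrI|=k}\frac1N\sum_{i\in\scrI}|\bu_i'\bv|\le C\omega t\Bigl(w(\scrK)+\rad(\scrK)\sqrt{k\log(2e/\alpha)}\Bigr)\le\omega_1r_N^2 .
\]
Here $\omega_1\to0$ is deterministic, by (\ref{size}) and $t\sqrt k\le\sqrt2\,r_N$.

Put $T=\omega_1+\sqrt{r_N}$, so that $T\to0$ and $r_N/T\to0$. Since $\alpha T>\omega_1r_N^2$, on the last event fewer than $k$ of the numbers $|\bu_i'\bv|$ exceed $T$, for each $\bv\in\scrK$. Let $H_1(\xi,a)=H(\xi,a)\one\{|\xi|\le T\}$. Then $0\le H-H_1\le2(|a|-T)_+$, and so on that event
\[
0\le\EN(H-H_1)(\xi,\bu'\bv)\le2\omega_1r_N^2,\qquad\forall\,\bv\in\scrK .
\]

\emph{Step 3: the fluctuation of $H_1$.} The function $H_1(\xi,\cdot)$ is Lipschitz with constant $\ell=2\cdot\one\{|\xi|\le T\}$. We have $\Prob(|\xi|\le T)=O(T)$, so $\|\E[\ell^2\bQ]\|_\op\to0$. By Markov's inequality, with probability tending to one at most $\sqrt T N$ samples have $|\xi_i|\le T$. In that case $\|\EN[\ell^2\bQ]\|_\op\le4\Gamma(\sqrt T)$, which is $o_P(1)$ by Lemma~\ref{subsets}. Lemma~\ref{comp} therefore applies with a parameter tending to zero, and (\ref{size}) gives
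\[
\sup_{\bv\in\scrK}\bigl|(\EN-\E)H_1(\xi,\bu'\bv)\bigr|=o_P\bigl(t\,w(\scrK)+t\rad(\scrK)\bigr)=o_P(r_N^2).
\]

\emph{Step 4: the mean of $H_1$.} By (\ref{knight}) and Assumption~\ref{noise2}, uniformly in $a\in\R$,
\[
\E H_1(\xi,a)=(1+o(1))\int_0^{|a|}\min(s,T)\,ds .
\]
The integral lies between $\frac12a^2\one\{|a|\le T\}$ and $\frac12a^2$. On $\scrK$, condition (\ref{mom}) gives
\[
\E\bigl[(\bu'\bv)^2\one\{|\bu'\bv|>T\}\bigr]\le\kappa(3Lr_N)^qT^{2-q}=o(r_N^2).
\]
By independence, $\E H_1(\xi,\bu'\bv)=\frac12\|\bv\|_2^2+o(r_N^2)$ uniformly on $\scrK$. The four steps together prove the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{equiv}}
\begin{proof}
The vector $\tilde\bv=\bSigma^{1/2}(\tilde\bbeta-\bbeta^*)$ minimizes $F_G$, and $F_G(\tilde\bv)\le0$. Fix $\theta\in(0,1)$ and $L\ge1$, and let $\scrS=\{\bv:F_G(\bv)\le F_G(\tilde\bv)+\theta r_N^2\}$. For $\bv\in\scrS$,
\[
\gamma J(\bv)=(1+\gamma)F_G(\bv)+\bigl[(1+\gamma)t\bg'\bv-J(\bv)\bigr]\le2r_N^2+J^*\bigl((1+\gamma)t\bg\bigr).
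\]
The right side is nonnegative and has mean at most $3r_N^2$. Thus $\scrS\subseteq\{J\le L^2r_N^2\}$ with probability at least $1-3/(\gamma L^2)$. By Lemma~\ref{uniform}, with probability at least $1-3/(\gamma L^2)-o(1)$ we have $|F-F_G|<\theta r_N^2/2$ on $\scrS$.

On this event $\hat\bv\in\scrS$. Otherwise, some $\bv$ on the segment $[\tilde\bv,\hat\bv]$ would have $F_G(\bv)=F_G(\tilde\bv)+\theta r_N^2$. This would give $F(\bv)>F(\tilde\bv)\ge F(\hat\bv)$, contrary to convexity. Since $F_G$ is $1$-strongly convex, we obtain $\|\hat\bv-\tilde\bv\|_2^2\le2\theta r_N^2$. As $L$ and $\theta$ are arbitrary, the theorem follows.
\end{proof}

\subsection{Proof of Corollary \ref{sharp}}
\begin{proof}
Write $\scrC=\scrC_{(1+\gamma)\lambda}=(1+\gamma)\scrC_\lambda$. The function $s\mapsto\E\dist^2(s\bg,\scrC_\lambda)$ is even and convex, hence nondecreasing for $s\ge0$. Comparing $s=1/(1+\gamma)$ with $s=1$ gives the first claim.

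By Lemma~\ref{geom}(b), $r_N\le t(2D(\lambda)+1)=o(\sigma)$, so Theorem~\ref{equiv} applies. Strong convexity and the same lemma give
\[
\|\tilde\bv\|_2^2\le2\bigl(F_G(\bzero)-F_G(\tilde\bv)\bigr)=2J^*(t\bg)\le t^2\dist^2(\bg,\scrC).
\]
The distance has variance at most one, so it equals $D((1+\gamma)\lambda)+O_P(1)$. This proves (\ref{const}).

For equality, fix $N$ and $\bg$, and let $\sigma\downarrow0$. The vector $\tilde\bv/t$ minimizes $\frac12\|\bz-\bg\|_2^2+p(t\bz)/t^2$. The last term is a difference quotient, at $\bbeta^*$ in the direction $\bSigma^{-1/2}\bz$, of $(1+\gamma)\lambda f$ restricted to $\scrB$. It decreases to the directional derivative, whose closure is the support function $h_\scrC$ of $\scrC$. Hence the minimum values decrease to the minimum of $\frac12\|\bz-\bg\|_2^2+h_\scrC(\bz)$.

The vectors $\tilde\bv/t$ are therefore a minimizing family for this strongly convex function. They converge to its minimizer, which by Moreau's decomposition has length $\dist(\bg,\scrC)$. For each $N$ and all small enough $\sigma$, it follows that $\|\tilde\bv\|_2/t\ge\dist(\bg,\scrC)-1$ with probability at least $1-1/N$. Theorem~\ref{equiv} completes the proof.
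\end{proof}

\subsection{Proof of Theorem \ref{limits}}
\begin{proof}
Let $m=n+2$, and let $\scrU\subset\R^n$ be a symmetric convex body with gauge $\|\cdot\|_\scrU$ and $w(\scrU)\le2$. Choose the transportation norm whose dual is
\[
\|(v_1,\bz,v_m)\|_*=|v_1|+\|\bz\|_\scrU+|v_m| .
\]
Every element of $\scrA(\bbeta^*)$ satisfies $\|\bz\|_\scrU\le|v_1|+|v_m|\le\sqrt2$. Thus $w(\scrA(\bbeta^*))\le\sqrt2+2\sqrt2<5$.

Write the design matrix as $[\bc,\bX]$, with first column $\bc\in\R^N$. Suppose that $\bc=\bX\bz$ for some $\bz$ with $\|\bz\|_\scrU<1$. Replacing $(\beta_1,\bb)$ by $(0,\bb+\beta_1\bz)$ preserves the residuals, and it strictly lowers the penalty if $\beta_1\ne0$. Hence $\hat\beta_1=0$ for every $\epsilon>0$. It remains to produce such a $\bz$ with probability at least $1/2$.

(a) Let $n=\lceil e^{64N^2}\rceil$, and let $\scrU$ be the $\ell_1$ ball of radius $1/\sqrt{\log n}$. Its width is at most $\sqrt{2\log(2n)/\log n}\le2$. Take independent coordinates, with $x_1$ uniform on $[-\sqrt3,\sqrt3]$ and the others Laplace with variance one.

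Put $L=2\sqrt{\log n}$. For a given sign pattern, a given column of $\bX$ satisfies $\varsigma_iX_{ij}\ge L$ for all $i$ with probability $(e^{-\sqrt2L}/2)^N\ge n^{-1/2}$. So every pattern has such a column with probability at least $1-2^Ne^{-\sqrt n}\ge1/2$. Comparing support functions shows that the convex hull of the columns then contains $[-L,L]^N$. Therefore $\bc=\bX\bz$ with $\|\bz\|_1\le\sqrt3/L$, that is, $\|\bz\|_\scrU\le\sqrt3/2$.

(b) Let $k$ be a power of two between $CN^2\log N$ and $2CN^2\log N$, and let $n=k^2$. Evaluate a uniformly random polynomial of degree less than $k$ at all points of the field with $n$ elements, and read one bit of each value as a sign. This gives $n$ uniform signs that are $k$-wise independent, with a joint support of at most $n^k$ points. Let $\bx$ consist of an independent uniform sign followed by these.

For a unit vector $\bv$, the moments of $\bx'\bv$ of even order at most $k$ agree with those for independent signs. Khintchine's inequality thus gives $(\E|\bx'\bv|^q)^{1/q}\le\sqrt{q+2}\le2q$ for $1\le q\le k$. For $q>k$ we use $|\bx'\bv|\le\sqrt{n+1}\le2q$.

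Let $\scrU$ be the symmetric convex hull of the support of the $n$ signs, divided by $L=\sqrt{nk\log n}$. It has nonempty interior because the covariance is $\bI$, and $w(\scrU)\le\sqrt{2n\log(2n^k)}/L\le2$. The expected squared Frobenius norm of $\bX\bX'-n\bI$ is $N(N-1)n$. Hence $\bX\bX'\succeq(n/2)\bI$ with probability at least $1-4N^2/n\ge1/2$. On this event $\bz=\bX'(\bX\bX')^{-1}\bc$ satisfies $\bX\bz=\bc$ and
\[
\|\bz\|_\scrU\le L\|(\bX\bX')^{-1}\bc\|_1\le\frac{2NL}{n}=2N\sqrt{\frac{2\log k}{k}}<1,
\]
provided that $C$ is large enough.
\end{proof}

\end{document}
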